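\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Es}{E_{\rm s}}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}
\title{On the Exact Doubly Exponential Concentration\\
of Random Codes for the Wire-tap Channel}
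\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study codes for the finite-alphabet memoryless wire-tap channel in which each
message has a sub-code of $M'\approx e^{nR'}$ i.i.d.\ codewords, with
$R'>I(X;Z)>0$. The leakage is controlled by the divergence between the
wire-tapper's output distribution given a message and the product distribution.
The mean of this divergence is known to decay with an exponent $\Es$. We determine
the probability that the divergence exceeds its mean by
$\delta_n=e^{-nE+o(n)}\le1$. For every $0\le E<\Es$ it is
$\exp[-(1+o(1))M'\delta_n/\eta]$, with an explicit single-letter constant $\eta$.
Under a regularity condition, which holds whenever all transition probabilities are
positive, the formula stays valid when $\delta_n$ is any fixed fraction of the mean.
For non-singular channels we also evaluate the mean up to a factor $1+o(1)$.
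\end{abstract}

\section{Introduction}
In the wire-tap model of Wyner \cite{wyner}, generalized by Csisz\'ar and K\"orner
\cite{ck78}, Alice encodes a message $W\in\{1,\dots,M\}$ into $\bX\in\calX^n$. Bob
must recover $W$ from the output of his channel. Eve receives $\bZ$ through a
memoryless channel $\sfW:\calX\to\calZ$, and strong secrecy \cite{maurer} asks that
$I(W;\bZ)$ vanish.

A standard route to this goal is channel resolvability
\cite{hanverdu,hayashi06,hou}. Each message $w$ is assigned $M'\approx e^{nR'}$
codewords drawn independently from $P_X^n$, and Alice sends one of them at random.
Put
\[
 D_n\triangleq D(P_{\bZ|W=w}\Vert P_Z^n),\qquad d_n\triangleq\EE[D_n].
\]
Whatever the message distribution, $I(W;\bZ)$ is at most the largest of these
divergences over $w$.

The mean $d_n$ is well studied. Bastani Parizi and Telatar \cite[Theorem~1]{bpt}
proved $d_n\le e^{-n\Es+o(n)}$, with $\Es$ as in \eqref{eq:Es} below. Hayashi
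\cite{hayashi11} had reached this exponent with hashing, and other derivations appear
in \cite{han14,hm16}. Bastani Parizi, Telatar and Merhav \cite{bptm} showed that
$\Es$ is exact for the ensemble, so the exponent in that theorem cannot be raised.
Yassaee \cite{yassaee} then found $d_n$ up to a constant factor. Other measures of
approximation are treated in \cite{yagli,merhav}.

A wire-tap code consists of exponentially many sub-codes, and a bound on the mean
says little about the worst of them. This is why expurgation is needed in \cite{bpt}.
The relevant quantity is the following.

\begin{definition}
For $\delta>0$, the \emph{excess probability} of the ensemble is
$p_n(\delta)\triangleq\Pr[D_n\ge d_n+\delta]$.
\end{definition}

The discussion in \cite{bpt} suggests that the output distribution concentrates
doubly exponentially fast. Cuff \cite{cuff} and Goldfeld, Cuff and Permuter
\cite{gcp} proved a statement of this kind, the stronger soft-covering lemma. It
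covers thresholds $e^{-nE}$ only up to an exponent strictly smaller than $\Es$, and
the decay it guarantees is at best $\exp[-e^{n(R'-I(X;Z)-2E)}]$. McDiarmid's
inequality gives $p_n(\delta)\le\exp[-cM'\delta^2/n^2]$, which is void for $E>R'/2$.
For the noiseless channel the question concerns the empirical relative entropy of a
multinomial sample \cite{agrawal}. We know of no matching upper and lower bounds for
general noisy channels.

In this paper we determine $\ln p_n(\delta_n)$ up to a factor $1+o(1)$, for finite
alphabets and $R'>I(X;Z)>0$. The result covers every sequence
$\delta_n=e^{-nE+o(n)}\le1$ with $0\le E<\Es$. For regular channels
(Definition~\ref{def:reg}) it also covers $\delta_n=\epsilon d_n$. The second-level
exponent turns out to be $R'-E$, and the constant in front results from a competition
between three ways in which a sub-code can be bad. For regular channels, it follows
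that the leakage of an unexpurgated random code with a uniform message is
$(1+o(1))d_n$, except with doubly exponentially small probability. For non-singular
channels we also find the leading constant of $d_n$.

\section{Notation}
Alphabets are finite, logarithms are natural, and boldface letters are sequences of
length $n$. We write $[t]^+=\max\{t,0\}$ and $\ln^+t=[\ln t]^+$. The symbols $c$ and
$C$ stand for positive constants, independent of $n$, whose values may change between
lines. The output distribution of $\sfW$ under an input $Q$ is $Q\sfW$. The class of
sequences of type $Q$ is $\calT_Q$; we use the standard estimates of
\cite[Chapter~2]{ckbook} for types.

For a function $f$ on $\calX^n$ or on $\calZ^n$, $\av f$ is its average under $P_X^n$
or $P_Z^n$, respectively, and $\|f\|^2=\av{f^2}$. The symbol $\EE$ is used for other
averages, in particular over codebooks. Two functions recur:
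\[
 \Phi(u)\triangleq u\ln u-u+1,\qquad \omega(t)\triangleq|t|\ln(1+|t|),
\]
with $\Phi(u)\triangleq1$ for $u\le0$. We use the Efron--Stein inequality in this
form: if changing any one of $k$ independent variables changes a function by at most
$b$, then its variance is at most $kb^2$.

\section{Result}
Let $(X,Z)\sim P_X(x)\sfW(z|x)$, where $P_X$ and $P_Z$ have full support. Put
$p_0\triangleq\min_zP_Z(z)$ and $\iota(x,z)\triangleq\ln[\sfW(z|x)/P_Z(z)]$.
Throughout we assume
\[
 R'>I(X;Z)>0,\qquad M'e^{-nR'}\to1 .
\]
The exponent of \cite{bpt} is
\begin{equation}\label{eq:Es}
 \Es\triangleq\max_{0\le\lambda\le1}\{\lambda R'-F_0(\lambda)\},\qquad
 F_0(\lambda)\triangleq\ln\EE\bigl[e^{\lambda\iota(X,Z)}\bigr].
\end{equation}
From now on $\lambda\in(0,1]$ denotes the maximizer. We have
$0<\Es\le\lambda(R'-I(X;Z))<R'$, and $-\frac1n\ln d_n\to\Es$ by
\cite[Theorem~4]{bptm}.\footnote{There $M'=\lfloor e^{nR'}\rfloor$. The rounding is
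immaterial, since $d_n$ is non-increasing in $M'$ and $\Es$ is continuous in $R'$.}

Let $\rho\in(0,1]$ be the maximal correlation of $X$ and $Z$. Thus $\rho^2$ is the
maximum of $\EE[\EE[e(X)|Z]^2]$ over functions $e$ with $\EE[e(X)]=0$ and
$\EE[e(X)^2]=1$. Let $e_1$ be a maximizer. For a distribution $Q$ on $\calX$ define
\[
 D_X(Q)\triangleq D(Q\Vert P_X),\quad D_Z(Q)\triangleq D(Q\sfW\Vert P_Z),\quad
 D_\sfW(Q)\triangleq\sum_xQ(x)D(\sfW(\cdot|x)\Vert P_Z).
\]
For $0\le E\le\Es$ let $G(Q)\triangleq\max\{D_Z(Q)-E,\ D_\sfW(Q)-R'\}$ and
\begin{equation}\label{eq:eta}
 \eta(R',E)\triangleq\max\Bigl\{\rho^2,\
 \sup_{Q:\,D_X(Q)>E}\frac{G(Q)}{D_X(Q)-E}\Bigr\},
\end{equation}
where an empty supremum is ignored. We show below that $\eta(R',E)\le1/\lambda$.

\begin{definition}\label{def:reg}
The pair $(P_X,\sfW)$ is \emph{regular} if $\rho<1$ and $\iota(X,Z)$ is not almost
surely a function of $X$. It is \emph{non-singular} if $\iota(X,Z)$ is not almost
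surely a function of $Z$.
\end{definition}

A channel whose transition probabilities are all positive has both properties. An
erasure channel with erasure probability in $(0,1)$ is regular.

\begin{theorem}\label{thm:main}
Let $0<\delta_n\le1$ and $-\frac1n\ln\delta_n\to E$. Suppose that either
\begin{enumerate}
\item[(a)] $0\le E<\Es$, or
\item[(b)] $E=\Es$, the pair $(P_X,\sfW)$ is regular, and $\liminf\delta_n/d_n>0$.
\end{enumerate}
Then
\begin{align}
 \lim_{n\to\infty}\frac{-\ln\Pr[D_n\ge d_n+\delta_n]}{M'\delta_n}
   &=\frac1{\eta(R',E)},\label{eq:upper}\\
 \lim_{n\to\infty}\frac{-\ln\Pr[D_n\le d_n-\delta_n]}{M'\delta_n}
   &=\infty.\label{eq:lower}
\end{align}
\end{theorem}

\begin{remark}
For the binary symmetric channel with crossover probability $p\in(0,\frac12)$ and
uniform input, $D_Z\le(1-2p)^2D_X$ \cite{ag}, $\rho=1-2p$, and $D_\sfW=I(X;Z)$. So, at
every rate $R'>I(X;Z)$ and for every $\epsilon>0$,
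\[
 \Pr[D_n\ge(1+\epsilon)d_n]=
 \exp\Bigl[-(1+o(1))\frac{\epsilon M'd_n}{(1-2p)^2}\Bigr].
\]
None of the three terms in $\eta$ is redundant in general. Take $p=0.1$ and
$P_X(1)=0.1$, so that $\rho^2\approx0.39$. If $\ln10\le E\le\Es$, then $\eta=\rho^2$.
If $E=0$ and $R'\ge1.24$, then $D_\sfW<R'$ and $\eta=\sup D_Z/D_X>0.53$; this
supremum is the strong data processing constant \cite{ag,agkn}. Finally,
$\eta(R',0)\to\infty$ as $R'\downarrow I(X;Z)$, because $D_\sfW-I(X;Z)$ is linear in
$Q-P_X$ while $D_X$ is locally quadratic.
\end{remark}

The next theorem makes the centering $d_n$ explicit. Let
$\psi(u)\triangleq\int_0^1\ln(1+y(u-1))\,dy$, so that $\Phi(u)=(u-1)\psi(u)$ for
$u\ge0$.

\begin{theorem}\label{thm:mean}
If $(P_X,\sfW)$ is non-singular, then
\[
 d_n=(1+o(1))\,e^{-n\Es}\times
 \begin{cases}
  c_n/\sqrt{2\pi nF_0''(\lambda)},&R'<F_0'(1),\\
  1/4,&R'=F_0'(1),\\
  1/2,&R'>F_0'(1).
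 \end{cases}
\]
If $\iota(X,Z)$ is non-lattice, $c_n=\pi/[\lambda(1+\lambda)\sin\pi\lambda]$. If it
takes values in $\iota_0+h\mathbb Z$ with $h$ maximal, then
$c_n=h\sum_se^{-\lambda s}\psi(1+e^s)$, the sum running over
$s\in n\iota_0-\ln M'+h\mathbb Z$.
\end{theorem}

For the whole wire-tap code we obtain the following.

\begin{corollary}\label{cor:code}
Let $R>0$, draw $M=\lceil e^{nR}\rceil$ independent sub-codes, and let $D_{n,w}$ be
the divergence of message $w$.
\begin{enumerate}
\item[(i)] For $0\le E<\Es$,
\[
 \Pr\bigl[\max_wD_{n,w}\ge e^{-nE}\bigr]
 =\exp\bigl[-(1+o(1))e^{n(R'-E)}/\eta(R',E)\bigr].
\]
Outside this event, $I(W;\bZ)<e^{-nE}$ for every message distribution.
\item[(ii)] Let $(P_X,\sfW)$ be regular and $0<\epsilon<1$. With probability at least
\[
 1-\exp[-(1+o(1))\epsilon M'd_n/\eta(R',\Es)],
\]
the code has $I(W;\bZ)\le(1+\epsilon)d_n$ for every message distribution, and
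$I(W;\bZ)\ge(1-\epsilon)d_n$ for the uniform one.
\end{enumerate}
\end{corollary}

Corollary~\ref{cor:code} and Theorem~\ref{thm:mean} are proved in
Appendices~\ref{app:cor} and~\ref{app:mean}.

\section{Proof of Theorem~\ref{thm:main}}
Write $\delta=\delta_n$, $\eta=\eta(R',E)$ and $P=P_X^n$. Under either hypothesis,
$d_n=O(\delta)$ and $M'\delta$ grows exponentially. Under (a), $d_n=o(\delta)$.

We first record two properties of $\eta$. The Donsker--Varadhan inequality gives
$\lambda D_\sfW(Q)\le D_X(Q)+F_0(\lambda)$, so
$\lambda(D_\sfW(Q)-R')\le D_X(Q)-E$. Also $D_Z\le D_X$. Hence $\eta\le1/\lambda$ and
\begin{equation}\label{eq:G}
 G(Q)\le\eta\,[D_X(Q)-E]^+\qquad\text{for all }Q.
\end{equation}
With $\eta'\triangleq\min\{\eta,1\}$, it follows from \eqref{eq:G} and $D_Z\le D_X$
that $D_Z\le\eta'D_X+(1-\eta')E$. This tensorizes in the usual way. If $\bX\sim Q$ for
a distribution $Q$ on $\calX^n$, the chain rule and convexity give
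\begin{equation}\label{eq:tensor}
 D(Q\sfW^n\Vert P_Z^n)\le\sum_{i=1}^n\EE\bigl[D_Z(Q_{X_i|X_1,\dots,X_{i-1}})\bigr]
 \le\eta'D(Q\Vert P)+(1-\eta')nE .
\end{equation}

Let $\bX_1,\dots,\bX_{M'}$ be the sub-code and set
\[
 L(\bx,\bz)\triangleq\frac{\sfW^n(\bz|\bx)}{P_Z^n(\bz)}\le p_0^{-n},\qquad
 U\triangleq\frac1{M'}\sum_jL(\bX_j,\cdot),\qquad
 (Tf)(\bz)\triangleq\sum_\bx P(\bx)L(\bx,\bz)f(\bx).
\]
Then $D_n=\av{\Phi(U)}$, and $T$ is the conditional expectation given $\bZ$.

We shall compare the i.i.d.\ ensemble with other laws $\mu$ of the sub-code. Let $q_j$
be the density, with respect to $P$, of the $\mu$-conditional law of $\bX_j$ given
$\bX_1,\dots,\bX_{j-1}$. Put
\[
 K\triangleq\frac1{M'}\sum_j\av{\Phi(q_j)},\qquad\text{so that}\qquad
 \EE[K]=\frac1{M'}D(\mu\Vert P^{M'}).
\]
Call a sequence of laws $\mu$ \emph{admissible} if $\EE[K]=O(\delta)$ and
$K\le Cn\delta$ surely. Define
\[
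 \xi\triangleq\sqrt n\ln n+|nE+\ln\delta|,\qquad \ell\triangleq\sqrt{n\xi},\qquad
 \Lambda\triangleq e^\ell .
\]
Then $\xi=o(\ell)$ and $\ell=o(n)$. Split $q_j=q_j^0+q_j^1$, where
$q_j^1\triangleq q_j\ind\{q_j>\Lambda\}$, and call the index $j$ \emph{planted} if
$q_j(\bX_j)>\Lambda$. Finally, let
\[
 g\triangleq\frac1{M'}\sum_jq_j^0-1,\qquad r\triangleq\frac1{M'}\sum_jq_j^1,\qquad
 U_1\triangleq\frac1{M'}\sum_{j\text{ planted}}L(\bX_j,\cdot).
\]
The theorem rests on the following decomposition.

\begin{lemma}\label{lem:main}
Assume (a) or (b), and let $\mu$ be admissible. A sub-code with law $\mu$ and
divergence $D_n$ can be coupled with an i.i.d.\ sub-code with divergence $D_n'$ so
that
\begin{align}
 \EE\bigl|D_n-D_n'-\av{\Phi(1+Tg)}-\av{\omega(U_1)}\bigr|&=o(\delta),
 \label{eq:add}\\
 \EE\av{\Phi(1+Tg)}+\EE\av{\omega(U_1)}&\le\eta\,\EE[K]+o(\delta).
 \label{eq:gain}
\end{align}
\end{lemma}

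We deduce Theorem~\ref{thm:main} from the lemma and then prove the lemma.

\subsection{Upper bound on the excess probability}\label{sec:ub}
Let $\calE$ be any event with $H\triangleq-\frac1{M'}\ln\Pr[\calE]=O(\delta)$, and let
$\mu_0$ be the i.i.d.\ law conditioned on $\calE$. Under $\mu_0$, $\EE[K]=H$. Define
$\mu$ by using the conditional densities of $\mu_0$ as long as
$\frac1{M'}\sum_{i\le j}\av{\Phi(q_i)}\le n\delta$, and the density $1$ from the first
$j$ at which this fails. The rule depends only on earlier codewords. Under $\mu$ we
have $K\le n\delta$ and $\EE[K]\le H$, so $\mu$ is admissible. By Markov's inequality
the switch occurs with probability $O(1/n)$, so $\mu(\calE)=1-O(1/n)$.

Take $\calE=\{D_n\ge d_n+\delta\}$, and suppose that $H=O(\delta)$ along a
subsequence. Along it, Lemma~\ref{lem:main} gives
\[
 (1-O(1/n))(d_n+\delta)\le\EE_\mu[D_n]\le d_n+\eta H+o(\delta).
\]
Hence $\liminf H/\delta\ge1/\eta$, which is one half of \eqref{eq:upper}.

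Apply this bound with $\epsilon\delta$ in place of $\delta$, for any
$\epsilon\in(0,1)$. Since $D_n'\le n\ln(1/p_0)$, we get
$\EE[D_n'-d_n]^+\le\epsilon\delta+o(\delta)$. Therefore
\begin{equation}\label{eq:conc}
 \EE|D_n'-d_n|=2\,\EE[D_n'-d_n]^+=o(\delta).
\end{equation}

\subsection{The lower tail}
Take $\calE=\{D_n\le d_n-\delta\}$, and suppose that $H=O(\delta)$ along a
subsequence. The law $\mu$ constructed above has $\mu(\calE)\to1$. But $\Phi$ and
$\omega$ are non-negative, so \eqref{eq:add} and \eqref{eq:conc} imply
$\mu(\calE)\to0$. This contradiction proves \eqref{eq:lower}.

\subsection{Lower bound on the excess probability}
Let $\calE=\{D_n\ge d_n+\delta\}$ and fix $\epsilon>0$. We now draw the codewords
independently from $qP$, for a density $q$ with $K=\av{\Phi(q)}=O(\delta)$. Suppose
that, with probability tending to one,
\begin{equation}\label{eq:target}
 \av{\Phi(1+Tg)}+\av{\omega(U_1)}\ge(1+\epsilon/2)\delta .
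\end{equation}
Then $\mu(\calE)\to1$ by \eqref{eq:add} and \eqref{eq:conc}, and data processing gives
\begin{equation}\label{eq:change}
 -\ln\Pr[\calE]\le\frac{M'K+\ln2}{\mu(\calE)}=(1+o(1))M'K+O(1).
\end{equation}
We use two choices of $q$.

\emph{A small tilt.} Suppose $E>0$. Let $q(\bx)=1+\theta e_1(x_1)$ with
$\theta^2=2(1+\epsilon)\delta/\rho^2\to0$. No index is planted, and
$\av{\Phi(1+Tg)}=(1+o(1))\rho^2\theta^2/2$. So \eqref{eq:target} holds, with
$K=(1+\epsilon+o(1))\delta/\rho^2$.

\emph{A planted type class.} Fix $Q$ with $D_X(Q)>E$ and $G(Q)>0$. Let $\calT$ be the
class of an $n$-type that has the support of $Q$ and converges to $Q$. Put
\[
 m=\frac{(1+\epsilon)\delta}{nG(Q)},\qquad q=1-m+\frac{m\ind_\calT}{P(\calT)} .
\]
Since $m/P(\calT)=e^{n(D_X(Q)-E)+o(n)}$, the planted codewords are exactly those in
$\calT$ when $n$ is large. Moreover,
\[
 K\le(m+P(\calT))\ln\Bigl(1+\frac m{P(\calT)}\Bigr)
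 =(1+\epsilon+o(1))\,\delta\,\frac{D_X(Q)-E}{G(Q)} .
\]
The number $J$ of planted codewords is binomial, and $J/(M'm)\to1$ in probability. For
$\gamma>0$ consider the sets
\begin{align*}
 \calB_1&=\bigl\{\bz:(Q\sfW)^n(\bz)\ge e^{n(D_Z(Q)-\gamma)}P_Z^n(\bz)\bigr\},\\
 \calB_2&=\bigl\{\bz:L(\bX_j,\bz)\ge e^{n(D_\sfW(Q)-\gamma)}
           \text{ for some planted }j\bigr\}.
\end{align*}
Then $P_Z^n(\calB_1)\le e^{-n(D_Z(Q)-\gamma)}$ and
$P_Z^n(\calB_2)\le Je^{-n(D_\sfW(Q)-\gamma)}$. By Chebyshev's inequality,
$\sfW^n(\calB_k|\bX_j)\to1$ uniformly over planted $j$. Thus
$\av{U_1\ind_{\calB_k}}=(1-o(1))J/M'$ for $k=1,2$. The log-sum inequality gives
\[
 \av{\omega(U_1)}\ge\max_{k=1,2}\ \av{U_1\ind_{\calB_k}}
 \ln\frac{\av{U_1\ind_{\calB_k}}}{P_Z^n(\calB_k)}\ge mn\,(G(Q)-2\gamma)
\]
with probability tending to one. For small $\gamma$ this is \eqref{eq:target}.

Insert both choices in \eqref{eq:change}, let $\epsilon\to0$, and optimize over $Q$.
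This gives the other half of \eqref{eq:upper}. When $E=0$ the first choice is not
needed: letting $Q\to P_X$ in the direction $e_1P_X$ shows that the supremum in
\eqref{eq:eta} is already at least $\rho^2$. Theorem~\ref{thm:main} is proved.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:main}}
We use four elementary inequalities, collected in Lemma~\ref{lem:elem} of
Appendix~\ref{app:elem}. Call a random function $f$ on $\calZ^n$ \emph{negligible} if
$\EE\av{\omega(f)}=o(\delta)$. A sum of two negligible functions is negligible. By
Lemma~\ref{lem:elem}(i), for random functions $f,f'\ge-1$,
\begin{equation}\label{eq:stable}
 \EE\av{\Phi(f)}=O(\delta)\text{ and }f'-f\text{ negligible}
 \quad\Longrightarrow\quad\EE\av{|\Phi(f')-\Phi(f)|}=o(\delta).
\end{equation}

Let $\hat m\triangleq\av r=-\av g$. Pointwise,
$\Phi(q_j)=\Phi(q_j^0)+q_j^1\ln q_j^1-q_j^1$ and $q_j^1\ln q_j^1\ge\ell q_j^1$. By the
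convexity of $\Phi$ and of $t\ln^+t$,
\begin{equation}\label{eq:budget}
 \hat m\le\frac K{\ell-1},\qquad\av{\Phi(1+g)}\le K,\qquad
 \av{\Phi(1+g)}+\av{r\ln^+r}\le K+\hat m .
\end{equation}
In particular $\xi\,\EE[\hat m]=o(\delta)$. Since $(t-1)^2\le2\Lambda\Phi(t)$ on
$[0,\Lambda]$, we also have
\begin{equation}\label{eq:l2}
 \|g\|^2\le\frac1{M'}\sum_j\|q_j^0-1\|^2\le2\Lambda K .
\end{equation}

\emph{Step 1: the coupling.} Following Marton \cite{marton}, generate the pairs
$(\bX_j,\bX_j')$ one after another. Given the $\sigma$-field $\calF_{j-1}$ of the
earlier pairs, let $(\bX_j,\bX'_j)$ be a maximal coupling of $q_jP$ and $P$. The
$\bX_j'$ are then i.i.d. Let $U'=\frac1{M'}\sum_jL(\bX_j',\cdot)$, $U_0=U-U_1$, and
\[
 \zeta_j=\frac1{M'}\bigl[\ind\{j\text{ not planted}\}L(\bX_j,\cdot)
         -L(\bX_j',\cdot)\bigr].
\]
Since $\EE[\zeta_j|\calF_{j-1}]=T(q_j^0-1)/M'$,
\begin{equation}\label{eq:U0}
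 U_0=U'+Tg+N,\qquad N\triangleq\sum_j\bigl(\zeta_j-\EE[\zeta_j|\calF_{j-1}]\bigr).
\end{equation}
We claim that $N$ is negligible.

If $\bX_j=\bX_j'$ and $j$ is not planted, then $\zeta_j=0$. Off that event, a
non-planted $\bX_j$ has conditional sub-probability density $[q_j^0-1]^+$, and
$\bX_j'$ has conditional sub-probability density $[1-q_j^0]^+$. Define
\[
 a(\bx)\triangleq M'\av{\omega(L(\bx,\cdot)/M')}
 =\sum_\bz\sfW^n(\bz|\bx)\ln\bigl(1+L(\bx,\bz)/M'\bigr).
\]
Lemma~\ref{lem:elem}(iv), the Cauchy--Schwarz inequality and \eqref{eq:l2} give
\[
 \EE\av{\omega(N)}\le\frac8{M'}\sum_j\EE\av{|q_j^0-1|\,a}
 \le8\|a\|\sqrt{2\Lambda\,\EE[K]}.
\]
From $\ln(1+t)\le(2/\lambda)t^{\lambda/2}$ we get
\[
 \|a\|^2\le\frac4{\lambda^2}M'^{-\lambda}
 \Bigl(\EE\bigl[\EE[e^{\lambda\iota(X,Z)/2}|X]^2\bigr]\Bigr)^n .
\]
The expectation is at most $e^{F_0(\lambda)}$, and strictly smaller unless
$\iota(X,Z)$ is a function of $X$. So $\|a\|^2\le\delta e^{-cn}$ for large $n$, under
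either (a) or (b). As $\Lambda=e^{o(n)}$, the claim follows.

\emph{Step 2: the codewords that are not planted.} We show that
\begin{align}
 \EE\bigl|\av{\Phi(U_0)}-D_n'-\av{\Phi(1+Tg)}\bigr|&=o(\delta),\label{eq:bulk1}\\
 \EE\av{\Phi(1+Tg)}&\le\eta\,\EE\av{\Phi(1+g)}+o(\delta).\label{eq:bulk2}
\end{align}
By Jensen's inequality, $\av{\Phi(1+Tg)}\le\av{\Phi(1+g)}\le K$.

Suppose first that $\rho=1$ or $E=0$. Then (a) holds, so $\EE[D_n']=o(\delta)$ and
$U'-1$ is negligible. Now \eqref{eq:U0} and \eqref{eq:stable} give \eqref{eq:bulk1}.
If $\eta\ge1$, \eqref{eq:bulk2} is Jensen's inequality. Otherwise $E=0$. If $\hat m<1$,
let $Q=(1+g)P/(1-\hat m)$; then
\begin{align*}
 \av{\Phi(1+Tg)}&=(1-\hat m)D(Q\sfW^n\Vert P_Z^n)+\Phi(1-\hat m)\\
 &\le\eta(1-\hat m)D(Q\Vert P)+\hat m\le\eta\av{\Phi(1+g)}+\hat m
\end{align*}
by \eqref{eq:tensor}. The final bound is trivial if $\hat m=1$. Thus \eqref{eq:bulk2}
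holds.

Suppose now that $\rho<1$ and $E>0$. Take a singular value decomposition of the
one-letter version of $T$, with the constants as the singular functions of index $0$.
Tensor products give orthonormal bases $(e_\alpha)$ of $L^2(P_X^n)$ and $(f_\alpha)$
of $L^2(P_Z^n)$, as in \cite{wits}. The singular value of the multi-index $\alpha$ is
at most $\rho^{|\alpha|}$, where $|\alpha|$ counts its nonzero entries.

Fix $0<\beta<\min\{E,R'-E\}$. Since $\|e_\alpha\|_\infty$ and $\|f_\alpha\|_\infty$
are at most $C^{|\alpha|}$, there is $\kappa>0$ such that the sums of
$\|e_\alpha\|_\infty^2$ and of $\|f_\alpha\|_\infty^2$ over $|\alpha|\le\kappa n$ are
at most $e^{\beta n}$. For the adjoint $T^*$ and any functions $u,v$,
\begin{equation}\label{eq:svd}
 \|Tu\|^2\le e^{\beta n}\av{|u|}^2+\rho^{2\kappa n}\|u\|^2,\qquad
 \|T^*v\|^2\le\sum_{|\alpha|\le\kappa n}\av{vf_\alpha}^2+\rho^{2\kappa n}\|v\|^2 .
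\end{equation}

Write $g=g_0+g_1$ with $g_0=g\ind\{|g|\le1/n\}$. Since $|g_1|\le Cn\Phi(1+g)$, we have
$\av{|g_1|}\le CnK$. By \eqref{eq:svd}, \eqref{eq:l2} and $K\le Cn\delta$,
\[
 \|Tg_1\|^2\le Cn^4e^{\beta n}\delta^2+Cn\Lambda\rho^{2\kappa n}\delta=o(\delta).
\]
So $Tg_1$ is negligible. Next, $|\av{g_0}|\le\hat m+\av{|g_1|}=O(n^2\delta)$ and
$\frac12\|g_0\|^2\le(1+o(1))\av{\Phi(1+g)}$. Hence
\begin{equation}\label{eq:quad}
 \tfrac12\|Tg_0\|^2\le\tfrac12\av{g_0}^2+\tfrac12\rho^2\|g_0\|^2
 \le(1+o(1))\rho^2\av{\Phi(1+g)}+o(\delta).
\end{equation}

Let $\chi(u)=\min\{u-1,1\}$. As $|Tg_0|\le1/n$, Lemma~\ref{lem:elem}(ii) shows that
\begin{align}
 \av{\Phi(U'+Tg_0)}&=D_n'+\tfrac12\|Tg_0\|^2+\av{g_0\,T^*\chi(U')},\label{eq:exp1}\\
 \av{\Phi(1+Tg_0)}&=\tfrac12\|Tg_0\|^2,\label{eq:exp2}
\end{align}
both up to errors whose absolute values have mean $o(\delta)$.

It remains to bound the cross term in \eqref{eq:exp1}. Changing one $\bX_j'$ moves
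$U'$ by at most $2/M'$ in $L^1(P_Z^n)$, and $\chi$ is $1$-Lipschitz. So
$\av{\chi(U')f_\alpha}$ has variance at most $4\|f_\alpha\|_\infty^2/M'$. Because
$\EE[U'(\bz)]=1$,
\[
 |\EE[\chi(U'(\bz))]|=\EE[U'(\bz)-2]^+\le C\,\EE[\Phi(U'(\bz))].
\]
So the mean of $\av{\chi(U')f_\alpha}$ is at most $C\|f_\alpha\|_\infty d_n$ in
absolute value. Using also $\chi^2\le C\Phi$, we get from \eqref{eq:svd}
\[
 \EE\|T^*\chi(U')\|^2\le Ce^{\beta n}\Bigl(\frac1{M'}+d_n^2\Bigr)
 +C\rho^{2\kappa n}d_n=o(\delta).
\]
Since $\EE\|g_0\|^2=O(\delta)$, the Cauchy--Schwarz inequality gives
$\EE|\av{g_0\,T^*\chi(U')}|=o(\delta)$.

By \eqref{eq:stable}, we may replace $U'+Tg_0$ by $U_0$ in \eqref{eq:exp1}, and
$1+Tg_0$ by $1+Tg$ in \eqref{eq:exp2}. This proves \eqref{eq:bulk1}, and
\eqref{eq:bulk2} follows from \eqref{eq:quad}.

\emph{Step 3: adding the planted codewords.} We have $\EE\av{U_1}=\EE[\hat m]$ and,
by Step~2, $\EE\av{\Phi(U_0)}=O(\delta)$. Lemma~\ref{lem:elem}(iii) therefore gives
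\[
 \EE\bigl|D_n-\av{\Phi(U_0)}-\av{\omega(U_1)}\bigr|
 \le O(\ln n)\,\EE[\hat m]+o(\delta)=o(\delta).
\]
Together with \eqref{eq:bulk1}, this is \eqref{eq:add}.

\emph{Step 4: from planted codewords to their density.} Define
\[
 \Gamma(r)\triangleq\sum_{\bx,\bz}P(\bx)r(\bx)\sfW^n(\bz|\bx)
 \ln\bigl(1+(Tr)(\bz)+L(\bx,\bz)/M'\bigr).
\]
We claim that
\begin{equation}\label{eq:comp}
 \EE\av{\omega(U_1)}\le\EE[\Gamma(r)]+o(\delta).
\end{equation}
Fix $\bz$. Let $\Delta_j=\ind\{j\text{ planted}\}L(\bX_j,\bz)/M'$ and
$\bar\Delta_j=\EE[\Delta_j|\calF_{j-1}]$, and let $S_j$ and $\bar S_j$ be their
partial sums. Thus $S_{M'}=U_1(\bz)$ and $\bar S_{M'}=(Tr)(\bz)\le p_0^{-n}$. We have
\[
 \omega(S_{M'})\le S_{M'}+\int_0^{S_{M'}}\ln(1+s)\,ds
 \le S_{M'}+\sum_j\Delta_j\ln(1+S_j).
\]
Since $1+S_j\le(1+\bar S_j+\Delta_j)\bigl(1+S_{j-1}/(1+\bar S_j)\bigr)$ and
$\ln(1+y)\le\ln n+y/n$,
\[
 \ln(1+S_j)\le\ln(1+\bar S_j+\Delta_j)+\ln n+\frac{S_{j-1}}{n(1+\bar S_j)} .
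\]
Multiply by $\Delta_j$ and condition on $\calF_{j-1}$, which determines $\bar S_j$ and
$S_{j-1}$. Then bound $\bar S_j$ by $(Tr)(\bz)$ in the first term. After summing over
$j$ and averaging over $\bz\sim P_Z^n$, the first term contributes at most
$\EE[\Gamma(r)]$, and the second contributes $\EE[\hat m]\ln n$. The third contributes
$O(\EE[\hat m])$, because
\[
 \sum_j\frac{\bar\Delta_jS_{j-1}}{n(1+\bar S_j)}
 \le\frac{S_{M'}}n\ln(1+\bar S_{M'})\le CS_{M'} .
\]
This proves \eqref{eq:comp}.

\emph{Step 5: single-letterization.} We show that, surely,
\begin{equation}\label{eq:Gamma}
 \Gamma(r)\le\eta\av{r\ln^+r}+O(\xi)\,\hat m+o(\delta),
\end{equation}
with deterministic constants. Assume $\hat m>0$. We first smooth $Tr$, in the spirit
of the blowing-up lemma \cite{agk}. With $d_{\rm H}$ the Hamming distance, let
\[
 v(\bz)\triangleq\max_{\bz'}n^{-d_{\rm H}(\bz,\bz')}(Tr)(\bz')\ \ge\ (Tr)(\bz).
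\]
Changing one letter changes $\ln v$ by at most $\ln n$. Bounding the maximum by a sum,
\[
 \av v\le\sum_{\bz'}(Tr)(\bz')\prod_{i=1}^n\Bigl(P_Z(z_i')+\frac1n\Bigr)
 \le e^{1/p_0}\hat m .
\]
For $\bZ\sim\sfW^n(\cdot|\bx)$, let $b_1(\bx)$ and $b_2(\bx)$ be the means of
$\ln v(\bZ)$ and $\ln[L(\bx,\bZ)/M']$. Both variables have standard deviation
$O(\sqrt n\ln n)$. Since $\ln(1+s+t)\le\ln3+\max\{0,\ln s,\ln t\}$,
\[
 \Gamma(r)\le\av{r\max\{0,b_1,b_2\}}+O(\xi)\,\hat m .
\]
Let $\calA=\{\bx:b_1(\bx)>[b_2(\bx)]^+\}$. We treat $\calA$ and its complement
separately.

Let $m_1=\av{r\ind_\calA}$ and, if $m_1>0$, let $Q=r\ind_\calA P/m_1$. The
Donsker--Varadhan inequality and \eqref{eq:tensor} give
\begin{align*}
 \av{r\ind_\calA b_1}
 &\le m_1\bigl[D(Q\sfW^n\Vert P_Z^n)+\ln\hat m+1/p_0\bigr]\\
 &\le\eta'\av{\ind_\calA r\ln r}+\eta'm_1\ln\frac{\hat m}{m_1}
   +(1-\eta')m_1(nE+\ln\hat m)+\frac{m_1}{p_0}\\
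 &\le\eta\av{\ind_\calA r\ln^+r}+O(\xi)\,\hat m .
\end{align*}
The last line uses $m_1\ln(\hat m/m_1)\le\hat m$ and $\hat m\le Cn\delta$.

On the complement $\calA^c$ the maximum equals $[b_2]^+$. For an $n$-type $Q$, let
$m_Q=\av{r\ind_{\calA^c\cap\calT_Q}}$. On $\calT_Q$ we have $b_2=nD_\sfW(Q)-\ln M'$,
so by \eqref{eq:G},
\[
 [b_2]^+\le\eta\,n[D_X(Q)-E]^++O(1)=O(n).
\]
The types with $m_Q\le\delta(n+1)^{-|\calX|-2}$ thus contribute $o(\delta)$ in total.
For every other type, Jensen's inequality and $P(\calT_Q)\le e^{-nD_X(Q)}$ give
\[
 \av{\ind_{\calA^c\cap\calT_Q}\,r\ln^+r}\ge m_Q\ln^+\frac{m_Q}{P(\calT_Q)}
 \ge m_Q\bigl(n[D_X(Q)-E]^+-O(\xi)\bigr).
\]
Summing over types and adding the contribution of $\calA$ proves \eqref{eq:Gamma}.

Finally, \eqref{eq:bulk2}, \eqref{eq:comp}, \eqref{eq:Gamma} and \eqref{eq:budget}
give \eqref{eq:gain}.\hfill$\square$

\section{Discussion}
Theorem~\ref{thm:main} replaces the bound on the mean in \cite{bpt} by a sharp
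estimate of the tail. The constant $\eta$ is the largest amount of output divergence
that can be gained per unit of divergence spent on the law of the sub-code. The term
$\rho^2$ comes from biasing all codewords slightly. The term with $D_Z$ comes from a
small fraction of atypical codewords whose outputs form an atypical cloud. The term
with $D_\sfW$ comes from atypical codewords that Eve can recognize individually. A
similar competition between diffuse and localized causes is familiar from nonlinear
large deviations \cite{cd,hms}.

To compare with \cite[Lemma~1]{gcp}, we restate that lemma in nats. For
$0<\gamma'<R'-I(X;Z)$, the probability that $D_n>Cne^{-n\gamma}$ is at most
$(1+|\calZ|^n)\exp(-\frac13e^{n\gamma'})$, where
\[
 \gamma=\sup_{s>0}\frac{s(R'-\gamma')-F_0(s)}{1+2s}.
\]
Since $F_0(s)/s$ is non-decreasing and at least $I(X;Z)$, this $\gamma$ stays below
$\Es$ even as $\gamma'\to0$, and $\gamma'\le R'-I(X;Z)-2\gamma$.
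Theorem~\ref{thm:main} allows every $\gamma<\Es$ and shows that the true second-level
exponent is $R'-\gamma$.

Our results concern the i.i.d.\ ensemble and do not determine the secrecy exponent of
the best code. The matching lower bound on the excess probability is for the
divergence from $P_Z^n$; for $I(W;\bZ)$, Corollary~\ref{cor:code} only bounds the
failure probability from above. We have not treated deviations of order $o(d_n)$, the
case $E=\Es$ for pairs that are not regular, or the leading constant of $d_n$ for
singular pairs.

\appendices
\section{Proof of Corollary~\ref{cor:code}}\label{app:cor}
For every message distribution,
\begin{equation}\label{eq:golden}
 I(W;\bZ)=\sum_wP_W(w)D_{n,w}-D(P_\bZ\Vert P_Z^n).
\end{equation}
The probability that some message has $D_{n,w}\ge d_n+\delta_n$ lies between
$p_n(\delta_n)$ and $Mp_n(\delta_n)$, and $\ln M=o(M'\delta_n)$. Taking
$\delta_n=e^{-nE}-d_n$ in \eqref{eq:upper} proves (i). Taking $\delta_n=\epsilon d_n$
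proves the upper bound in (ii).

For the lower bound in (ii), \eqref{eq:lower} and the union bound show that all
$D_{n,w}$ exceed $(1-\epsilon/2)d_n$, except with a probability that is eventually
smaller than $e^{-CM'd_n}$ for every $C$. When $W$ is uniform, $P_\bZ$ is the output
of an i.i.d.\ code of size $MM'$. The exponent \eqref{eq:Es} at rate $R+R'$ is at
least $\Es+\lambda R>\Es$. So case (a) of Theorem~\ref{thm:main}, applied at that
rate, gives
\[
 \Pr[D(P_\bZ\Vert P_Z^n)\ge\epsilon d_n/2]\le e^{-cMM'd_n}.
\]
Both exceptional probabilities are negligible compared with
$\exp[-\epsilon M'd_n/\eta(R',\Es)]$, and \eqref{eq:golden} finishes the proof.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
We isolate one codeword, as is done in \cite{hou,hm16}, and change measure, as in
\cite{yassaee}. Let $t=L(\bX_1,\bZ)/M'$ and $B=\sum_{j\ge2}L(\bX_j,\bZ)/M'$. Write
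$\EE_0$ when $\bZ\sim P_Z^n$ is independent of the sub-code, and $\EE_1$ when $\bZ$ is
the channel output for the input $\bX_1$. By symmetry, and because $L(\bX_1,\bz)$ has
mean one and is independent of the other codewords,
\begin{align*}
 d_n&=\EE_0[(U(\bZ)-1)\psi(U(\bZ))]
     =\EE_0[(L(\bX_1,\bZ)-1)(\psi(B+t)-\psi(B))]\\
    &=\EE_1[\psi(B+t)-\psi(B)]-\EE_0[\psi(B+t)-\psi(B)].
\end{align*}
The function $\psi$ is increasing and concave, so
\begin{equation}\label{eq:psi}
 0\le\psi(B+t)-\psi(B)\le\psi(t)-\psi(0)=\frac{t\ln t}{t-1}.
\end{equation}
By Jensen's inequality the $\EE_0$ term is at most $\ln M'/(M'-1)$. This is
exponentially smaller than $e^{-n\Es}$.

Now draw the letters of $(\bX_1,\bZ)$ i.i.d.\ from the tilted law
$P_X(x)\sfW(z|x)e^{\lambda\iota(x,z)-F_0(\lambda)}$, and write $\EE_*$ for the
resulting expectation. The $\EE_1$ term equals
\begin{equation}\label{eq:tilt}
 M'^{-\lambda}e^{nF_0(\lambda)}\,\EE_*\bigl[t^{-\lambda}(\psi(B+t)-\psi(B))\bigr].
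\end{equation}

We claim that $|B-1|\le e^{-cn}$, except with tilted probability at most $e^{-cn}$.
Let $F_z(s)=\ln\EE[e^{s\iota(X,Z)}|Z=z]$, and let $Q_*$ be the $Z$-marginal of the
tilted law. By non-singularity, some $F_z$ is strictly convex. Hence
\[
 \sum_zQ_*(z)F_z'(0)<\sum_zQ_*(z)F_z'(\lambda)=F_0'(\lambda)\le R',
\]
and so $\sum_zQ_*(z)F_z(s)<sR'$ for some $s\in(0,1)$. Given $\bZ=\bz$,
Lemma~\ref{lem:elem}(iv) and $\omega(y)\le|y|^{1+s}/s$ give
\[
 \EE[\omega(B-1+1/M')]\le\frac8s\,M'^{-s}\exp\sum_iF_{z_i}(s).
\]
Hoeffding's inequality for $\sum_iF_{Z_i}(s)$ and Markov's inequality prove the claim.

When $|B-1|\le e^{-cn}$, the formula $\psi'(u)=\int_0^1y/(1+y(u-1))\,dy$ shows that
$\psi(B+t)-\psi(B)=(1+o(1))\psi(1+t)$, uniformly in $t$. On the exceptional event,
both integrands are $O(n)$ by \eqref{eq:psi}, since $|\ln t|=O(n)$. So the expectation
in \eqref{eq:tilt} is
\[
 (1+o(1))\,\EE_*[f(\ln t)]+O(ne^{-cn}),\qquad
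 f(s)\triangleq e^{-\lambda s}\psi(1+e^s).
\]
Here $\ln t+\ln M'$ is a sum of $n$ i.i.d.\ variables of mean $F_0'(\lambda)$ and
variance $F_0''(\lambda)>0$.

If $R'\ge F_0'(1)$, then $\lambda=1$, and $f$ is bounded with limits $\frac12$ at
$-\infty$ and $0$ at $+\infty$. The law of large numbers gives the constant $\frac12$
when $R'>F_0'(1)$. The central limit theorem gives $\frac14$ when $R'=F_0'(1)$.

If $R'<F_0'(1)$, then $\lambda<1$, $\EE_*[\ln t]\to0$, and $f$ is continuous and
decays exponentially in both directions. The local limit theorem
(\cite[Chapter~XV]{feller} in the lattice case, \cite{stone} otherwise) states that
$\sqrt{2\pi nF_0''(\lambda)}\Pr[\ln t\in\mathcal I]$ is asymptotically the length of a
bounded interval $\mathcal I$, or $h$ times the number of lattice points in it. It
also bounds this quantity uniformly over intervals of unit length. Therefore
$\sqrt{2\pi nF_0''(\lambda)}\,\EE_*[f(\ln t)]$ is asymptotically the stated lattice
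sum or, in the non-lattice case,
\[
 \int_{-\infty}^{\infty}f(s)\,ds
 =\int_0^1\!\!\int_0^\infty\frac{\ln(1+yu)}{u^{1+\lambda}}\,du\,dy
 =\frac1{1+\lambda}\cdot\frac\pi{\lambda\sin\pi\lambda}.
\]
Since $M'^{-\lambda}e^{nF_0(\lambda)}=(1+o(1))e^{-n\Es}$, the theorem follows.
\hfill$\square$

\section{Elementary Inequalities}\label{app:elem}
The function $\omega$ is even and convex. It satisfies $\omega(t)\le t^2$ and
$\omega(kt)\le k^2\omega(t)$ for $k\ge1$. Part (iv) below is an instance of an
inequality of Topchii and Vatutin \cite{tv}; we include its short proof.

\begin{lemma}\label{lem:elem}
The $o(1)$ terms below are uniform, as $n\to\infty$.
\begin{enumerate}
\item[(i)] For $u\ge-1$, $c\,\omega(u-1)\le\Phi(u)\le C\omega(u-1)$. For each
$\epsilon>0$ there is $C_\epsilon$ such that, for all $u,u'\ge-1$,
\[
 |\Phi(u')-\Phi(u)|\le\epsilon\Phi(u)+C_\epsilon\,\omega(u'-u).
\]
\item[(ii)] For $u\ge0$, $|t|\le1/n$ and $\chi(u)=\min\{u-1,1\}$,
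\[
 |\Phi(u+t)-\Phi(u)-t^2/2-t\chi(u)|\le o(1)\,(\Phi(u)+t^2).
\]
\item[(iii)] For $u,v\ge0$,
\[
 |\Phi(u+v)-\Phi(u)-\omega(v)|\le v\,(1+\ln(n+1))+o(1)\,\Phi(u).
\]
\item[(iv)] For bounded random variables $\zeta_j$ adapted to a filtration
$(\calF_j)$,
\[
 \EE\Bigl[\omega\Bigl(\sum_j(\zeta_j-\EE[\zeta_j|\calF_{j-1}])\Bigr)\Bigr]
 \le8\sum_j\EE[\omega(\zeta_j)].
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) The function $\Phi$ is continuous, and positive except at $1$. It is asymptotic to
$(u-1)^2/2$ at $1$ and to $u\ln u$ at infinity. This gives the first claim. It also
shows that for each $\epsilon>0$ there is $\theta>0$ with
\begin{equation}\label{eq:ratio}
 |u'-u|\le\theta|u-1|\quad\Longrightarrow\quad|\Phi(u')-\Phi(u)|\le\epsilon\Phi(u).
\end{equation}
If instead $|u'-u|>\theta|u-1|$, then $|u-1|$ and $|u'-1|$ are both at most
$(1+1/\theta)|u'-u|$. In that case $\Phi(u)$ and $\Phi(u')$ are both at most
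$C_\epsilon\omega(u'-u)$.

(ii) For $|u-1|\le n^{-1/2}$, expand $\Phi$ to second order about $1$. Otherwise
$|t|\le n^{-1/2}|\chi(u)|\le n^{-1/2}|u-1|$. Then $|\Phi(u+t)-\Phi(u)|=o(1)\Phi(u)$ by
\eqref{eq:ratio}, and $t^2+|t\chi(u)|\le2n^{-1/2}\chi(u)^2\le Cn^{-1/2}\Phi(u)$.

(iii) We have $\Phi(u+v)-\Phi(u)=\int_u^{u+v}\ln s\,ds\le v\ln(u+v)$. If
$u\le n(1+v)$, this is at most $\omega(v)+v\ln(n+1)$. Otherwise $u>n$ and $v<u/n$, so
it is at most $(u/n)\ln(2u)=o(1)\Phi(u)$.

For the other direction, write $\ln s=\ln(1+s)-\ln(1+1/s)$. The integral of the first
term is at least $\int_0^v\ln(1+s)\,ds\ge\omega(v)-v$. The integral of $\ln(1+1/s)$ is
at most
\[
 v\ln(n+1)+\ind\{u<1/n\}\int_0^{1/n}\ln(1+1/s)\,ds .
\]
The last term is $o(1)\Phi(u)$, since $\Phi(0)=1$.

(iv) The derivative $\omega'$ is odd, increasing, and concave on $[0,\infty)$. So
$|\omega'(s+t)-\omega'(s)|\le2\omega'(|t|)$, and integration gives
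\[
 \omega(s+t)\le\omega(s)+\omega'(s)t+2\omega(t).
\]
Apply this to each increment of the martingale; the linear terms have mean zero.
Finally, $\omega(s-t)\le2\omega(s)+2\omega(t)$ and Jensen's inequality give
$\EE[\omega(\zeta_j-\EE[\zeta_j|\calF_{j-1}])]\le4\,\EE[\omega(\zeta_j)]$.
\end{IEEEproof}

\end{document}
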